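# Pooled Energies and the Sample Complexity of Identifying $N$ among Many Change Points under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner makes noisy adaptive queries to a step function with an unknown number $m$ of jumps. It must locate any $N$ of them to precision $\eta$ with confidence $1-\delta$. Graf and Thuot (2026) bound the budget in terms of the weakest of all $m$ change points, and leave the optimal trade-off for $N<m$ open. We show that weak change points can be ignored and that the energies of surplus change points add up. Our bound is never worse than theirs, up to a constant. Up to logarithms, it is smaller by a factor $m/N$ even when all change points are alike. We prove matching lower bounds for every $N\le m$ on classes with prescribed, paired jumps and spacings, up to logarithmic factors free of $\delta$ and $\eta$. Finally, at fine precision, the minimax expected budget over environments of complexity $h$ is $\Theta\big(h\log h\,\log(1/\eta)+h\log(1/\delta)\big)$. The product of two logarithms in our expectation bound is therefore unavoidable.

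## 1 Introduction

Locating the inputs at which a system switches regime is a basic task in experimental design. When measurements are expensive, each input should be chosen in light of the earlier ones. This leads to the bandit version of change point detection (Hayashi et al., 2019). A step function on $[0,1]$ has $m$ jumps $\Delta_1,\dots,\Delta_m$, and the learner must locate $N$ of them within distance $\eta$, with probability $1-\delta$. Its budget $\mathcal T$ is the number of noisy queries.

Let $|\Delta_{(1)}|\ge\dots\ge|\Delta_{(m)}|$ be the ordered jumps, and let $s_i$ be the distance from change point $i$ to its nearest neighbor. The known bounds involve

$$H_{\rm localize}^{(N)}=\sum_{l=1}^N\frac1{\Delta_{(l)}^2},\qquad H_{\rm detect}^{(m)}=\max_{i\le m}\frac1{s_i\Delta_i^2}.$$

On a finite grid, Lazzaro and Pike-Burke (2025b) obtain an expected budget asymptotic to $8H_{\rm localize}^{(N)}\log(1/\delta)$ as $\delta\to0$. The best non-asymptotic guarantee we know is Theorem 1 of Graf and Thuot (2026), which gives a budget of order

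$$H_{\rm detect}^{(m)}\,\log\big(H_{\rm detect}^{(m)}\big)\,(\kappa+\omega)+H_{\rm localize}^{(N)}\Big(\log\frac1{\delta\eta}+\omega'\Big).\tag{1}$$

Here $\kappa=1$ in expectation and $\kappa=\log(1/\delta)$ with probability $1-\delta$. The terms $\omega\ge1+\log(1/\min_is_i)$ and $\omega'\ge0$ are logarithmic. They prove corresponding lower bounds when $N=m$.

**Open questions.** For $N<m$, the first term of (1) charges for change points that the learner need not report. Graf and Thuot ask for a notion of detectable change point that removes this charge, and for matching lower bounds. Two further questions arise when $m$ is large. Do surplus change points make the task easier? Which logarithmic factors are necessary?

**Contributions.** We give each change point an *effective energy* $E_i\ge s_i\Delta_i^2$, which ignores small nearby fluctuations. Let $R_k(\gamma)$ be the total effective energy of the jumps of size at least $\gamma$, with the $k-1$ largest terms left out. Our complexity measure is

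$$\mathcal C_\kappa=\min_{\gamma_1\ge\dots\ge\gamma_N}\left\{\max_{k\le N}\frac{N-k+\kappa}{R_k(\gamma_k)}+\log\Big(\frac1{\delta\eta}\Big)\sum_{k=1}^N\frac1{\gamma_k^2}\right\}.\tag{2}$$

1. One algorithm attains $\mathcal C_\kappa$ in every environment, up to logarithmic factors free of $\delta$ and $\eta$ (Theorem 1). It also satisfies (1), with the product in the first term reduced to $H_{\rm detect}^{(m)}(\kappa+\log H_{\rm detect}^{(m)})$.
2. The rate (2) is optimal up to such factors for every $N\le m$, on classes with prescribed, paired jumps and spacings (Theorem 2).
3. The leading logarithmic factor in our expectation bound is optimal up to a universal constant (Theorem 3). In particular, for $N<m$ the precision $\eta$ enters the cost of detection.

No constant depends on $N$ or $m$.

**Batch change point detection.** The energy $s_i\Delta_i^2$ comes from the fixed-design literature (Verzelen et al., 2023). Our auxiliary routine `Scan` is the usual multiscale scan with bottom-up pruning, as in Pilliat et al. (2023). It serves only for the comparison with (1).

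**Bandits with many good arms.** Katz-Samuels and Jamieson (2020) showed that the cost of finding $k$ good arms scales inversely with the number of good arms. Jamieson et al. (2016) hedge between the number of arms and the number of samples per arm. Screening with slowly decreasing thresholds is due to Grossman and Moshkovitz (2016) and Gong and Sellke (2023). We use all three ideas. Here, however, no arms are given. Candidates must be found at unknown scales, and a steep staircase can imitate a jump.

**Active change point detection.** The doubling schedule with a final verification follows Graf and Thuot (2026). So do two devices in our lower bounds: hiding a plateau, and adding vanishingly small jumps. Binary search with backtracking is due to Feige et al. (1994), and was applied to change points by Lazzaro and Pike-Burke (2025a). Our routine `Gallop` is a noisy form of doubling search (Bentley and Yao, 1976).

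**Outline.** Section 2 defines the problem. Sections 3 and 4 state the upper and lower bounds. Section 5 gives examples and Section 6 discusses the results. The proofs are in the appendices.

## 2 Problem formulation and notation

The unknown function is

$$f(x)=\mu_0+\sum_{i=1}^m\Delta_i\mathbf 1\{x\ge x_i^*\},\qquad 0<x_1^*<\dots<x_m^*<1,\quad 0<|\Delta_i|\le1 .$$

A query at $x$ returns $f(x)$ plus i.i.d. centered $1$-subGaussian noise. The formula defines $f$ on $\mathbb R$, and a query outside $[0,1]$ is made at the nearest endpoint. We put $s_1=1$ if $m=1$, and $s_{\min}=\min_is_i$. The letters $c,C$ denote positive universal constants.

**Definition 1.** An output of $N$ points is *valid* if the points lie within $\eta$ of $N$ distinct change points, one each. An algorithm is *$(\delta,\eta,N)$-correct* if, whenever $m\ge N$, it stops with a valid output with probability at least $1-\delta$.

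**Definition 2.** The *reach* $\sigma_i$ is the largest $r\le1$ such that $f$ stays within $|\Delta_i|/16$ of its left limit $f(x_i^*-)$ on $(x_i^*-r,x_i^*)$, and within $|\Delta_i|/16$ of $f(x_i^*)$ on $[x_i^*,x_i^*+r)$. The *effective energy* is $E_i=\sigma_i\Delta_i^2$. The *reserves* are

$$R_k(\gamma)=\min_{|F|\le k-1}\ \sum_{i\notin F,\ |\Delta_i|\ge\gamma}E_i .$$

Clearly $\sigma_i\ge s_i$, and $R_k(\gamma)$ is non-increasing in $k$ and in $\gamma$.

A *plan* is a sequence $1\ge\gamma_1\ge\dots\ge\gamma_N>0$. For $\kappa\ge1$, its detection and localization costs are

$$\mathsf D_\kappa=\max_{k\le N}\frac{N-k+\kappa}{R_k(\gamma_k)},\qquad \mathsf L=\sum_{k=1}^N\gamma_k^{-2}.$$

We also write $h_\kappa=\mathsf D_\kappa+\kappa\mathsf L$. Plans appear only in the analysis.

The plan $\gamma_k=|\Delta_{(\lceil (N+k)/2\rceil)}|$ has $R_k(\gamma_k)\ge(N-k+2)/(2H_{\rm detect}^{(m)})$. It therefore satisfies $\mathsf D_\kappa\le2\kappa H_{\rm detect}^{(m)}$ and $\mathsf L\le2H_{\rm localize}^{(N)}$, so it recovers the known complexities.

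## 3 Algorithmic method and guarantees

The inputs are $N$, $\delta$, $\eta$ and $\kappa\in\{1,\log(1/\delta)\}$. Put $q=\kappa+3$.

### 3.1 Detection of change points

For $I=(x,y]$, let $\Delta(I)=f(y)-f(x)$. An *estimate of size $n$* is the difference $\hat\Delta(I)$ between the means of $\lceil n\rceil$ fresh samples at each end. It satisfies

$$\mathbb P\big(|\hat\Delta(I)-\Delta(I)|\ge u\big)\le2e^{-nu^2/4}.\tag{3}$$

For $g\le1$, a *$g$-comparison* of $z$ with $x$ estimates $f(z)-f(x)$ with size $320g^{-2}$. It answers "different" if the estimate is at least $g/2$ in absolute value, and "same" otherwise.

Call $(x,y]$ a *$g$-step at $x^*\in(x,y]$* if

$$|f(z)-f(x)|\le g/4\ \text{ for } z\in[x,x^*),\qquad |f(z)-f(x)|\ge3g/4\ \text{ for }z\in[x^*,y].$$

On a $g$-step, a comparison with $x$ decides whether $z\ge x^*$, with error probability at most $2e^{-5}<1/50$.

**Lemma 1.** Given $I$, $g\le1$, an integer $p\ge0$ and $u\ge1$, a routine `Bisect` returns one of the $2^p$ equal pieces of $I$, using at most $C(p+u)g^{-2}$ samples. If $I$ is a $g$-step at $x^*$, the piece contains $x^*$ with probability at least $1-e^{-u}$.

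A *list* consists of $N$ disjoint intervals $I_v$ with labels $g_v\in(0,1]$. Its *weight* is $\sum_vg_v^{-2}$. It is *sound* if $|\Delta(I_v)|\ge g_v$ for all $v$.

**Procedure.** The main detection routine takes integers $d\ge2$ and $J\ge0$. The *cells* are the $2^d$ equal half-open pieces of $(0,1]$. Set

$$t=q4^J,\qquad\rho=d+J+1,\qquad S=\min\{d,\lceil\log_2q\rceil\},\qquad\Phi(d,J)=\rho(S+1)^3(J+1)\,t .$$

The subroutine `Gallop`$(x,g)$ looks for the first change to the right of $x$. For $p=0,1,\dots,d$ in turn, it repeats $g$-comparisons of $x+2^{p-d}$ with $x$. It tracks the number of answers "different" minus the number of answers "same", starting from zero for each $p$. When this count reaches $-1$, it moves to the next $p$. When the count reaches $d$, it returns $(x,x+2^{p-d}]$. It gives up after $20d$ comparisons in total, or when no $p$ remains.

> **Algorithm 1: `Explore`$(d,J)$.** For $j=0,\dots,J$, put $g=2^{-j}$ and $n_j=tg^2$, and do the following.
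>
> 1. *Grid probes.* Cut $(0,1]$ into $2^{\min\{d,\lfloor\log_2n_j\rfloor\}}$ equal intervals.
> 2. *Random probes.* Draw a Poisson$(n_j)$ number of independent uniform points $x$ from $2^{-d}\mathbb Z\cap[-1,1)$. Run `Gallop`$(x,g)$ from each.
> 3. *Proposals.* Reduce each interval from steps 1 and 2 to length $2^{-d}$ by `Bisect`, with $u=\rho$. Let $n_I$ be the number of times cell $I$ is obtained.
> 4. *Screening.* Take in turn each cell with $n_I\ge1$ that is not yet accepted, and run rounds $r=0,\dots,S$. Round $r$ has *load* $\lambda=n_I+q2^{r-S}$ and uses an estimate of size $2^{13}\rho(S+1)^2\lambda g^{-2}$. Drop the cell for this $j$ as soon as
> $$|\hat\Delta(I)|<g\Big(\frac58-\frac r{8(S+1)}\Big).$$
> Accept a cell that survives all rounds, with label $g/4$.
>
> Return the accepted cells as soon as there are $N$ of them. If this never happens, return nothing.

**Lemma 2.** There is a universal constant $C_1$ for which the following hold.

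(a) The probability that `Explore` returns an unsound list is at most $e^{-d-q}$.

(b) Compute the reserves over any set of change points whose reaches are at least $2^{1-d}$. Suppose a plan satisfies $t\ge2^{11}\mathsf D_q+q\mathsf L$. Then, with probability at least $1-4e^{-q}$, `Explore` returns a list of weight at most $64\mathsf L$ within $C_1\Phi(d,J)$ samples.

**Guarantees and pooling.** A random probe with $g\approx|\Delta_i|$ finds $x_i^*$ with probability of order $\sigma_i$. There are about $t\Delta_i^2$ such probes. So change point $i$ is found at rate $E_i$, and the rates of different change points add. After $k-1$ discoveries, new jumps of size at least $\gamma$ still arrive at rate at least $R_k(\gamma)$, up to a constant.

The second detection routine is described in Appendix A.3.

**Lemma 3.** `Scan`$(B)$ uses $3B+1$ samples. Suppose $B\ge CH_{\rm detect}^{(m)}(\kappa+\log H_{\rm detect}^{(m)})$. Then, with probability at least $1-e^{-q}$, it returns a sound list of weight at most $10H_{\rm localize}^{(N)}$, with exactly one change point in each interval.

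### 3.2 Main algorithm and guarantees

Let $d(s)$ be the smallest $d\in\{2,4,8,\dots\}$ with $2^{1-d}\le s$. Give these depths the shares $\alpha_d=(\log_2d)^{-2}$, except that $\alpha_{d(\eta)}=1$. The shares sum to less than $3$.

> **Algorithm 2: `PoolChangePoints`.** At stage $\tau=1,2,\dots$, put $B=2^\tau$ and $\ell_\tau=q+\log\frac{N\tau^2}{\delta\eta}$.
>
> **(i) Detection.** Run `Scan`$(B)$. For each $d\in\{2,4,8,\dots\}$ with $\Phi(d,0)\le\alpha_dB$, run `Explore`$(d,J)$ with the largest $J$ such that $\Phi(d,J)\le\alpha_dB$. Interrupt it after $C_1\alpha_dB$ samples.
>
> **(ii) Selection.** Call a list *affordable* if its weight is at most $B/\ell_\tau$. Keep the list from `Scan` if it is affordable. Among the affordable lists from `Explore`, keep only the one with the largest $d$.
>
> **(iii) Refinement.** For each $(I,g)$ in a kept list, run `Bisect` with $u=\ell_\tau$ and the least $p\ge0$ such that $2^{-p}|I|\le\eta$. Call the result $I'$.
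>
> **(iv) Verification.** Estimate $\Delta(I')$ with size $16\ell_\tau g^{-2}$. The interval passes if $|\hat\Delta(I')|\ge g/2$. If all $N$ intervals of a list pass, stop and output their midpoints, projected onto $[0,1]$.

**Remark.** A run with too small a depth may mistake many small jumps for a large one. Refining every list would multiply the localization cost by the number of runs. Step (ii) avoids this, because a depth larger than a sufficient one is also sufficient.

**Theorem 1.** Let $\delta,\eta\in(0,1/4)$. Consider any environment with $m\ge N$ and any plan. Put

$$\omega_1=\log(eh_1),\qquad\omega_2=\log\frac{eh_1}{s_{\min}},\qquad\omega_3=\log^2\Big(e\log\frac e{s_{\min}}\Big).$$

1. *(Correctness)* Algorithm 2 is $(\delta,\eta,N)$-correct.
2. *(High-probability bound)* If $\kappa=\log(1/\delta)$, then with probability at least $1-\delta$ the output is valid and
$$\mathcal T\le C\Big(\omega_1\omega_2^4\omega_3\,h_\kappa+\mathsf L\log\frac1{\delta\eta}\Big).$$
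3. *(Expectation bound)* If $\kappa=1$, then
$$\mathbb E[\mathcal T]\le C\Big(\omega_1\omega_2\omega_3\,h_1+\mathsf L\log\frac1{\delta\eta}\Big).$$
4. *(No dependence on $s_{\min}$)* If the reserves count only change points with $\sigma_i\ge\eta$, then points 2 and 3 hold with $\omega_2=\log(eh_1/\eta)$ and $\omega_3=1$.
5. *(Comparison bound)* Points 2 and 3 also hold with right-hand side
$$C\Big(H_{\rm detect}^{(m)}\big(\kappa+\log H_{\rm detect}^{(m)}\big)+H_{\rm localize}^{(N)}\log\frac1{\delta\eta}\Big).$$

The minimum in (2) is attained by a plan whose entries are jump sizes. For that plan, $h_\kappa\le\mathcal C_\kappa$ and $h_1\le2NH_{\rm detect}^{(m)}$. Since $\sum_is_i\le2$, we also have $N\le H_{\rm localize}^{(N)}\le2H_{\rm detect}^{(m)}$. Finally, $1/s_{\min}\le H_{\rm detect}^{(m)}$. So the budget is at most $\mathcal C_\kappa$ times a polylogarithm of $H_{\rm detect}^{(m)}$.

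## 4 Lower bounds

In this section the noise is standard Gaussian.

A *paired profile* consists of heights $a_1,\dots,a_n\in(0,1]$ and widths $w_1,\dots,w_n>0$ with $\sum_jw_j\le1/100$. Its class $\mathcal P$ contains the functions

$$f_z=\sum_{j=1}^na_j\mathbf 1_{[z_j,z_j+w_j)}$$

whose plateaus lie inside $(0,1)$, each farther from the others than its own width. There are $m=2n$ change points. Both edges of plateau $j$ have jump size $a_j$, spacing $w_j$ and reach $w_j$. Hence all members of $\mathcal P$ have the same reserves. Put

$$\Gamma=1+\big\lceil\log_2\big(1\vee100m\max_jw_j\big)\big\rceil\le2+\log_2m .$$

In particular, $\Gamma=1$ when all widths are at most $1/(100m)$.

**Theorem 2.** Fix a paired profile and $N\le m$. Let $\delta\le2^{-8}$, $\eta\le10^{-5}/(m\Gamma)$ and $\ell=\log\frac1{m\Gamma\delta\eta}$. Every $(\delta,\eta,N)$-correct algorithm satisfies

$$\sup_{f\in\mathcal P}\mathbb E_f[\mathcal T]\ge\frac1{128}\min_{\rm plans}\Big\{\frac{\mathsf D_1}\Gamma+\ell\,\mathsf L\Big\}.$$

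Moreover, for some $f\in\mathcal P$,

$$\mathbb P_f\Big(\mathcal T>\frac1{64}\min_{\rm plans}\Big\{\frac{\mathsf D_{\log(1/\delta)}}{\Gamma\log_2(2N)}+\ell\,\mathsf L\Big\}\Big)>\delta .$$

If also $\eta\le(m\Gamma)^{-2}$, then $\ell\ge\frac12\log\frac1{\delta\eta}$. Both bounds then match Theorem 1 up to logarithmic factors free of $\delta$ and $\eta$.

*Sketch of proof.* Place the plateaus at random, and let $p_j$ be the probability that plateau $j$ is reported by time $t$. Compare with the environment in which this plateau is deleted. One direction of the Kullback–Leibler divergence gives $p_j\lesssim\Gamma tw_ja_j^2$. The other gives $\ell\sum_jp_ja_j^{-2}\lesssim t$. Quantiles of the weights $p_j$ then form a cheap plan.

The next result identifies the logarithmic factor. Let $\mathcal V(h)$ be the class of environments with $s_{\min}\ge\eta$ that admit a plan with $h_1\le10h$.

**Theorem 3.** Let $h$ exceed a universal constant, and let $N\le h$, $\eta\le h^{-40}$ and $\delta\le1/16$. Then, with the infimum taken over $(\delta,\eta,N)$-correct algorithms,

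$$\inf_\pi\ \sup_{f\in\mathcal V(h)}\mathbb E_{\pi,f}[\mathcal T]\ \asymp\ h\log h\,\log\frac1\eta+h\log\frac1\delta ,$$

up to universal constants. Algorithm 2 attains this rate without knowing $h$.

*Sketch of proof.* Superpose about $\log h$ square waves of geometrically decreasing amplitudes, with steep staircases as edges. In one unknown layer, replace a small fraction of the staircases by true jumps. Inspecting an edge of amplitude $a$ costs $a^{-2}\log(1/\eta)$ samples, and this work cannot be shared between layers.

## 5 Examples

**Many similar change points.** Suppose $m\ge2N$ change points all have jump size $\Delta$, and spacing and reach $s$. Then

$$\mathcal C_\kappa\asymp\frac{N+\kappa}{m}\cdot\frac1{s\Delta^2}+\frac N{\Delta^2}\log\frac1{\delta\eta}.$$

The detection term of (1) is at least of order $\kappa/(s\Delta^2)$. This would remain so if (1) were restricted to the best $N$ change points.

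**Negligible neighbors.** Graf and Thuot illustrate their open question with $N=2$, unit jumps at $1/4$ and $3/4$, and a jump of size $\varepsilon$ at distance $\varepsilon$ from each. There $H_{\rm detect}^{(4)}=\varepsilon^{-3}$. For $\varepsilon\le1/16$, both unit jumps have reach $1/2$. Point 4 of Theorem 1 gives $\mathbb E[\mathcal T]\le C\log\frac1{\delta\eta}$, uniformly in $\varepsilon$.

**Choice of target.** Let $N=1$. Take a plateau of height $1$ and width $s$, and a distant jump of size $a<1$ with $s\le a^2$. Then

$$\mathcal C_\kappa\asymp\min\Big\{\frac\kappa s+\log\frac1{\delta\eta},\ \frac1{a^2}\log\frac1{\delta\eta}\Big\}.$$

The best plan need not target the largest jump, and it can differ between the expectation and high-probability criteria.

## 6 Discussion

**Comparison with Graf and Thuot (2026).** Point 5 of Theorem 1 implies their upper bounds. Points 2 to 4 replace their minimum energy by sums of effective energies over the useful change points. Theorem 2 supplies lower bounds in the range $N<m$, which theirs do not cover.

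**Optimality.** Taking $h$ large and $\eta\to0$ in Theorem 3 rules out any general bound of the form $F(h_1)+C\mathsf L\log\frac1{\delta\eta}$, whatever the function $F$. So the clean separation of detection from precision in (1) cannot survive when only the useful change points are charged.

**Limitations.** Theorem 2 is minimax over the positions of paired change points. It does not say that (2) is necessary for each individual function, since a favorable sign pattern can make detection easier. We have not optimized the logarithmic factors in the high-probability bound or the numerical constants. In particular, we do not recover the asymptotic constant $8$.

## Appendix A. Proofs of upper bounds

### A.1 Finding a single change point

**Proof of Lemma 1.** This is the random walk of Feige et al. (1994). Write $I=(x,y]$ and form its tree of successive halvings, of depth $p$. Below each leaf attach an infinite path whose nodes all carry the interval of that leaf.

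Start at the root. At a node, compare its two endpoints and its midpoint with $x$. If the left endpoint is "same" and the right endpoint is "different", descend: to the half indicated by the midpoint, or along the path. Otherwise move to the parent, or stay put at the root. After $M=8\lceil p+u\rceil$ steps, return the current piece, or any piece if the walk is above the leaves.

Suppose $I$ is a $g$-step. Consider the distance to the node $M$ levels below the correct leaf. It starts at $p+M$. Given the past, all three answers are correct with probability at least $0.9$, and then the distance drops by one. Otherwise it grows by at most one. The output is correct if the final distance is at most $M$. By the Azuma–Hoeffding inequality, this fails with probability at most $\exp(-(0.8M-p)^2/(2M))\le e^{-u}$. ∎

The *level* of change point $i$ is the integer $j\ge0$ with $2^{-j}\le|\Delta_i|<2^{1-j}$.

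**Lemma 4.** Let change point $i$ have level $j$.

(a) If $x_i^*\in(x,y]$ and $[x,y]\subset(x_i^*-\sigma_i,x_i^*+\sigma_i)$, then $(x,y]$ is a $2^{-j}$-step at $x_i^*$.

(b) For $i'\ne i$, we have $|x_i^*-x_{i'}^*|\ge\min(\sigma_i,\sigma_{i'})$.

(c) The change points of levels greater than $J$ have total effective energy at most $3\cdot4^{-J}$.

(d) If $\sigma_i\ge2^{1-d}$, a random probe at level $j$ proposes the cell of $x_i^*$ with probability at least $\sigma_i/16$.

**Proof.** (a) Within the reach, values on the same side of $x_i^*$ differ by at most $|\Delta_i|/8<2^{-j}/4$. Values on opposite sides differ by at least $7|\Delta_i|/8$.

(b) If $|x_i^*-x_{i'}^*|<\sigma_i$, then $|\Delta_{i'}|\le|\Delta_i|/8$. This cannot hold in both directions.

(c) By the same observation, the reach of a change point is at most its distance to any other of the same level. The reaches of one level therefore sum to at most $2$. So level $j'$ carries energy at most $8\cdot4^{-j'}$. Sum over $j'>J$.

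(d) The interval $[x_i^*-\sigma_i/2,x_i^*)$ contains at least $\sigma_i2^{d-2}$ of the $2^{d+1}$ starting points. So the start $x$ lies in it with probability at least $\sigma_i/8$. In that case, let $p^*\le d$ be least with $y=x+2^{p^*-d}\ge x_i^*$. Then $y-x_i^*<\max(2^{-d},x_i^*-x)\le\sigma_i/2$, so (a) applies to $(x,y]$.

Imagine that the counts for $p=0,\dots,p^*$ are all run to completion. By the gambler's ruin bound, some count with $p<p^*$ ends at $d$ with probability at most $d\,49^{-d}\le1/49$. The count for $p^*$ ends at $-1$ with probability at most $1/49$. By Wald's identity, the expected number of comparisons is at most $2d/0.96$. It thus exceeds $20d$ with probability less than $0.11$.

Hence `Gallop` returns $(x,y]$ with probability at least $3/4$. Then `Bisect` succeeds with probability at least $1-e^{-\rho}\ge2/3$. ∎

### A.2 Proof of Lemma 2

For the analysis, generate the probes of all levels $j\le J$, and all $S+1$ rounds for every proposed cell. The actual run reads only part of these samples. Given the probes, all rounds are independent.

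**Faulty rounds.** Call a round at level $j$ *faulty* if its estimate errs by at least $2^{-j}/(16(S+1))$. By (3), a round of load $\lambda\ge1$ is faulty with probability at most $2e^{-8\rho\lambda}\le e^{-7\rho\lambda}$. There are at most $2^d(J+1)(S+1)\le e^{2\rho}$ rounds. Let $W$ be the total load of the faulty ones. Then

$$\mathbb E\,e^W\le(1+e^{-6\rho})^{e^{2\rho}}\le\exp(e^{-4\rho}).$$

Markov's inequality applied to $e^W-1$ gives

$$\mathbb P(W\ge q)\le4e^{-4\rho-q}\le e^{-d-q}.\tag{4}$$

Every last round has load greater than $q$, so none is faulty when $W<q$. A cell accepted at level $j$ then has $|\Delta(I)|\ge2^{-j}(1/2-1/16)\ge2^{-j}/4$. This proves (a).

**Finding each change point.** Call a change point a *target* if it is counted in the reserves and has level at most $J$. By Lemma 4(b), counted change points lie in distinct cells. There are at least $N$ of them because $\mathsf D_q<\infty$. Thus $N\le2^d$.

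Let $F$ be the set of targets whose cell is proposed at their own level and survives all rounds there. By Lemma 4(a), the cell of a target is dropped only if a round is faulty. So, given the probes, the events $\{i\notin F\}$ are independent. Each has probability at most $e^{-\rho n_I}$, where $I$ is the cell of $x_i^*$. This is trivial for $n_I=0$, and otherwise follows from $(S+1)e^{-7\rho n_I}\le e^{-\rho n_I}$.

For a target $i$ of level $j$, put

$$u_i=n_j\sigma_i/32\ \ge\ tE_i/128 .$$

Let $X_i$ count the random probes of level $j$ that propose its cell. By Poisson thinning and Lemma 4(d), the $X_i$ are independent Poisson variables with means at least $2u_i$.

If $u_i\ge1$, the grid interval of level $j$ containing $x_i^*$ has length at most $\max(2^{-d},2/n_j)\le\sigma_i/2$. Let $Y_i$ indicate that this grid probe proposes the cell of $x_i^*$. By Lemmas 1 and 4(a), $\mathbb P(Y_i=0)\le e^{-\rho}$. If $u_i<1$, put $Y_i=0$.

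By Lemma 4(b), distinct targets with $u_i\ge1$ use distinct grid probes. So all the $X_i$ and $Y_i$ are independent, and $n_I\ge X_i+Y_i$. Put $\pi_i=\mathbb E\,e^{-\rho(X_i+Y_i)}$. For any set $U$ of targets and any $v>0$, conditioning on the probes gives

$$\mathbb E\,e^{-v|F\cap U|}\le\prod_{i\in U}\big(e^{-v}+(1-e^{-v})\pi_i\big).\tag{5}$$

Moreover, $\pi_i\le e^{-u_i}$ always. If $u_i\ge1$, then $\pi_i\le2e^{-\rho}e^{-u_i}\le e^{-u_i}/N$.

**Finding enough change points.** Fix $k\le N$, and let $U$ be the set of targets with $|\Delta_i|\ge\gamma_k$. Let $l\le k$, and delete any $l-1$ elements of $U$. Since $\gamma_k\le\gamma_l$, Lemma 4(c) shows that the remaining $u_i$ sum to at least

$$\frac t{128}\big(R_l(\gamma_l)-3\cdot4^{-J}\big)\ge\frac{2^{11}(N-l+q)-3q}{128}\ge15(N-l+q).\tag{6}$$

In particular, $|U|\ge k$. Order the values in $U$ as $u_{(1)}\ge u_{(2)}\ge\cdots$. Let $l$ be the first index for which $l=k$ or $u_{(l)}<1$, and put $v=\max(1,u_{(l)})$.

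The first $l-1$ elements have $u_i\ge v\ge1$. Each of their factors in (5) is at most $e^{-v}(1+1/N)$.

The other elements have $u_i\le v$. The function $u\mapsto\log(e^{-v}+(1-e^{-v})e^{-u})$ is convex and vanishes at $0$. At $u=v$ it is at most $\log2-v\le-0.3v$. So each remaining factor is at most $e^{-0.3u_i}$.

Either $l=k$ or $v=1$, so $v(k-l)=k-l$. Markov's inequality, (5) and (6) give

$$\mathbb P(|F\cap U|\le k-1)\le\exp\big(1+(k-l)-4(N-l+q)\big)\le e^{-3(N-k+q)}.$$

Sum over $k$. With probability at least $1-e^{-q}$, for every $k$ the set $F$ contains $k$ targets with $|\Delta_i|\ge\gamma_k$. Their levels satisfy $4^j<4\gamma_k^{-2}$. Levels are processed in increasing order, so the level of the $k$-th accepted cell satisfies the same inequality. Hence a list is returned, and its weight is at most $16\cdot4\mathsf L$.

**Budget.** A Poisson$(n)$ variable exceeds $3n$ with probability at most $e^{-n}$. So, outside an event of probability $\sum_je^{-n_j}\le2e^{-q}$, each level $j$ has at most $4n_j$ probes. Each of them costs at most $C\rho4^j$ samples.

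Assume also $W<q$. A cell whose screening at level $j$ ends in round $r_I$ costs at most

$$C\rho(S+1)^24^j\big((S+1)n_I+q2^{r_I-S}\big).$$

We have $\sum_In_I\le4n_j$. The terms $q2^{r_I-S}$ fall into three groups.

- Cells dropped in round $0$ contribute at most $q2^{-S}\min(4n_j,2^d)\le4n_j$. This uses the definition of $S$ and $q\le n_j$.
- If a cell is dropped in round $r\ge1$, then round $r-1$ or round $r$ is faulty, because the threshold decreased by twice the fault tolerance. These cells contribute at most $2W\le2n_j$.
- Each accepted cell contributes $q$.

Now $4^jn_j=t$, and the levels of the accepted cells satisfy $\sum4^j\le4\mathsf L$. The total cost is therefore at most

$$C\rho(S+1)^3\big((J+1)t+q\mathsf L\big)\le C_1\Phi(d,J).$$

The excluded events have total probability at most $4e^{-q}$. ∎

### A.3 The routine `Scan`

**Description of the procedure.** Sample once at each point $a/B$, for $a=-B,\dots,2B$. Put $\zeta=q+\log(2B^2)$ and $\beta_n=\sqrt{4\zeta/n}$.

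For $a,n\in\{1,\dots,B\}$, consider the window $((a-n)/B,(a+n-1)/B]$. Its *contrast* is the mean of the samples $a,\dots,a+n-1$ minus the mean of the samples $a-n,\dots,a-1$. Flag the window if $\beta_n\le1$ and the contrast is at least $2\beta_n$ in absolute value.

Go through the flagged windows by increasing $n$, keeping each one that is disjoint from those already kept. Return the first $N$ kept windows with labels $\beta_n$, or nothing if there are fewer.

**Proof of Lemma 3.** By a union bound, with probability at least $1-e^{-q}$ every contrast is within $\beta_n$ of its mean. On this event, every flagged window contains a change point.

Put $n_i=\lceil36\zeta\Delta_i^{-2}\rceil$. The hypothesis on $B$ gives $4n_i/B<s_i$. So the window with $a=\lceil Bx_i^*\rceil$ and $n=n_i$ has mean contrast $\Delta_i$, and it is flagged. It is either kept or meets a kept window with $n\le n_i$. In both cases, a kept window with $n\le n_i$ lies within distance $4n_i/B$ of $x_i^*$. That window must contain $x_i^*$ and no other change point.

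By disjointness, there are no other kept windows. The mean contrast of the window of $x_i^*$ is at most $|\Delta_i|$ in absolute value, so its label is at most $|\Delta_i|$. Its contribution to the weight is $n/(4\zeta)\le10\Delta_i^{-2}$. The first $N$ windows have the smallest contributions, which proves the bound on the weight. ∎

### A.4 Proof of the main theorem

Stage $\tau$ uses at most $C2^\tau$ samples. For step (i), this follows from the interruptions. For steps (iii) and (iv), it follows from affordability and Lemma 1.

**Correctness.** By (3), an interval with $\Delta(I')=0$ passes with probability at most $2e^{-\ell_\tau}$. Each stage tests at most $2N$ intervals. So the probability that such an interval ever passes is at most $\sum_\tau4Ne^{-\ell_\tau}\le\delta/2$.

Otherwise, the final $N$ intervals are disjoint, have length at most $\eta$, and each contain a change point. The output is then valid. Almost sure termination follows from the next two paragraphs.

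**A successful stage.** Fix a plan with $h_1<\infty$. Put $s_\circ=s_{\min}$ for points 2 and 3, and $s_\circ=\eta$ for point 4. Let $d^*=d(s_\circ)$, and let $J^*$ be the least $J\ge0$ with $q4^J\ge2^{11}\mathsf D_q+q\mathsf L$. Since $q\le4\kappa$ and $\mathsf D_q\le\min(4\mathsf D_\kappa,q\mathsf D_1)$,

$$q4^{J^*}\le Ch_\kappa,\qquad J^*+1\le C\omega_1,\qquad d^*+J^*+1\le C\omega_2,\qquad1/\alpha_{d^*}\le C\omega_3 .$$

Also $S+1\le3$ if $\kappa=1$, and $S+1\le C\omega_2$ in general.

Let $B_0$ be the bound claimed in the theorem, with $C$ large enough, and suppose $2^\tau\ge B_0$. Then the run of depth $d^*$ has $J\ge J^*$, so Lemma 2(b) applies to it. Moreover, $B_0\ge C\mathsf L\log(e\mathsf L/(\delta\eta))$, $N\le\mathsf L$ and $q\le4\log(1/\delta)$. Hence $64\mathsf L\ell_\tau\le2^\tau$, and the list given by Lemma 2(b) is affordable.

Apply also Lemma 2(a) to all depths. With probability at least $1-5e^{-q}$, the kept `Explore` list is sound and has depth at least $d^*$. Its cells have length at most $s_\circ/2$.

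- If $s_\circ=\eta$, refinement leaves the cells unchanged.
- If $s_\circ=s_{\min}$, each cell contains exactly one change point, so it is a $g$-step for its label $g$. All $N$ refinements succeed except with probability $Ne^{-\ell_\tau}\le e^{-q}$.

In both cases, $|\Delta(I')|\ge g$ for each interval. All of them then pass, except with probability $2Ne^{-\ell_\tau}\le e^{-q}$. So, if it is reached, the stage stops the algorithm with probability at least $1-7e^{-q}\ge1-e^{-\kappa}/2$.

**Point 5.** The same conclusion holds when $B_0$ is the bound in point 5. Use Lemma 3 in place of Lemma 2. Affordability follows as above, because $N\le H_{\rm localize}^{(N)}\le2H_{\rm detect}^{(m)}$.

**Bound in high probability.** Let $\tau_0$ be the first stage with $2^{\tau_0}\ge B_0$. If $\kappa=\log(1/\delta)$, the algorithm stops by that stage with probability at least $1-\delta/2$. It has then used at most $CB_0$ samples. Its output is invalid with probability at most $\delta/2$.

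**Bound in expectation.** Each stage from $\tau_0$ on fails to stop with conditional probability at most $1/4$. Therefore

$$\mathbb E[\mathcal T]\le C2^{\tau_0}\sum_{l\ge0}2^l4^{-l}\le CB_0.\qquad∎$$

## Appendix B. Proofs of lower bounds

### B.1 Change of measure

Let $\mathbb P$ and $\mathbb P'$ be the laws of the interaction up to time $\mathcal T\wedge t$, with Gaussian noise and mean functions $f$ and $f'$. These functions may depend on a random parameter, which has the same prior in both cases and is included in both laws. The standard divergence decomposition and data processing (see Kaufmann et al., 2016) give, for every event $\mathcal G$,

$$\operatorname{kl}\big(\mathbb P(\mathcal G),\mathbb P'(\mathcal G)\big)\le\operatorname{KL}(\mathbb P,\mathbb P')=\frac12\,\mathbb E\sum_{u\le\mathcal T\wedge t}\big(f(x_u)-f'(x_u)\big)^2 .\tag{7}$$

Here $x_u$ is the $u$-th query and $\operatorname{kl}$ is the binary relative entropy. We use the elementary bounds

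$$\operatorname{kl}(p,p')\ge\max\Big\{p\log\frac p{ep'},\ \ (\sqrt p-\sqrt{p'})^2,\ \ p\log\frac1{p'}-\log2\Big\}.\tag{8}$$

**Lemma 5.** Let $f$ have at most $m$ change points, where $m\ge1$ and $m\eta\le10^{-5}$. For any finite $t$, a $(\delta,\eta,N)$-correct algorithm stops by time $t$ with an output invalid for $f$ with probability at most $2\delta$.

**Proof.** This is immediate if $f$ has at least $N$ change points. Otherwise, choose two intervals $Z_1,Z_2\subset(0,1)$ at distance more than $2\eta$ from each other and from the change points of $f$. Form $f_l$ by adding jumps of size $\varepsilon$ in $Z_l$ until there are exactly $N$ change points.

No output is valid for both $f_1$ and $f_2$. So $\{\mathcal T\le t\}$ is covered by two events that do not depend on $\varepsilon$, the $l$-th having probability at most $\delta$ under $f_l$. Let $\varepsilon\to0$ and apply (7). ∎

### B.2 Proof of Theorem 2

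**Random positions.** Round each $w_j$ up to the nearest value $\bar w_j$ of the form $2^l/(100m)$, with $l\ge0$ an integer. This yields at most $\Gamma$ classes, and $\sum_j\bar w_j\le1/40$.

To a class with $n'$ members and rounded width $\bar w$, assign a zone of length $8n'\bar w+1/(2\Gamma)$, with a margin of $4\bar w$ on each side. The zones and margins have total length at most $16/40+1/2<1$, so they fit disjointly in $(0,1)$.

Draw $z$ uniformly among the vectors for which each $z_j$ lies in its zone and coordinates of the same class are at least $4\bar w$ apart. Then $f_z\in\mathcal P$, and the plateaus are more than $2\eta$ apart. Given the other coordinates, $z_j$ has density at most $2\Gamma$.

For a set $A$ of plateaus, let $\mathbb P_A$ be the joint law of $z$ and the interaction up to time $t$ when the plateaus in $A$ are deleted. A query falls in the location of a deleted plateau $j$ with probability at most $2\Gamma w_j$. So, for $A\subset A'$,

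$$\operatorname{KL}(\mathbb P_{A'},\mathbb P_A)\le\Gamma t\sum_{j\in A'\setminus A}w_ja_j^2 .\tag{9}$$

Write $R_k^A\le R_k$ for the reserves after the deletion of $A$.

**Lemma 6.** If $\mathbb P_A(\mathcal T\le t)\ge3/4$, there is a plan whose entries are heights of plateaus, with

$$R_k^A(\gamma_k)\ge\frac{N-k+1}{16\Gamma t}\ \text{ for all }k,\qquad\mathsf L\le\frac{16t}\ell .$$

**Proof.** Let $\mathcal G$ be the event that the algorithm stops by time $t$ with an output valid for $f_z$ with $A$ deleted. By Lemma 5, $\mathbb P_A(\mathcal G)\ge1/2$.

On $\mathcal G$, let $X_j\in\{0,1,2\}$ count the output points within $\eta$ of an edge of plateau $j\notin A$. Then $\sum_jX_j=N$. Put $\mathcal G_j=\mathcal G\cap\{X_j\ge1\}$ and $p_j=\mathbb P_A(\mathcal G_j)$.

*Deleting one plateau.* Consider $\mathcal G_j$ under $\mathbb P_{A\cup\{j\}}$. Some output point must be farther than $\eta$ from every remaining edge. By Lemma 5, this has probability at most $2\delta$. The first such point must also lie within $\eta$ of $z_j$ or $z_j+w_j$. Given the interaction and the other coordinates of $z$, this has probability at most $8\Gamma\eta$. Hence

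$$\mathbb P_{A\cup\{j\}}(\mathcal G_j)\le p':=16\Gamma\eta\delta .$$

Call $j$ *active* if $p_j\ge1/(8m)$. For active $j$, the assumptions on $\eta$ and $\delta$ give $p_j\ge4p'$ and $\log(p_j/(ep'))\ge\ell/2$.

By (9) and the second bound in (8), $p_j/4\le\Gamma tw_ja_j^2$. Now apply (7) in the opposite direction, with the first bound in (8). This gives $p_j\ell\le a_j^2\,\mathbb E_A[T_j]$, where $T_j$ counts the queries in plateau $j$ up to time $t$. Since $\sum_jT_j\le t$,

$$p_j\le4\Gamma tw_ja_j^2\ \text{ for active }j,\qquad\sum_{j\text{ active}}p_ja_j^{-2}\le\frac t\ell .\tag{10}$$

*Building the plan.* Give each edge $i$ of an active plateau $j$ the mass $\mu_i=\mathbb E_A[X_j\mid\mathcal G]/2\le\min(1,2p_j)$. Give all other edges mass zero. The same formula would give the inactive edges a total mass of at most $1/4$. So the total mass is at least $N-1/4$. By (10),

$$\mu_i\le8\Gamma tE_i,\qquad\sum_i\mu_i\Delta_i^{-2}\le4t/\ell .$$

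Let $\gamma_k$ be the largest height such that the edges with $|\Delta_i|\ge\gamma_k$ have mass at least $(N+k-1)/2$. After any $k-1$ of these edges are deleted, mass at least $(N-k+1)/2$ remains. This proves the bound on $R_k^A(\gamma_k)$.

By maximality of $\gamma_k$, the edges with $|\Delta_i|\le\gamma_k$ have mass at least

$$N-\frac14-\frac{N+k-1}2\ge\frac{N-k+1}4 .$$

For $u>0$, apply this to the first $k$ with $\gamma_k^{-2}\ge u$, if there is one. We get

$$\#\{k:\gamma_k^{-2}\ge u\}\le4\sum_{i:\,\Delta_i^{-2}\ge u}\mu_i .$$

Integrating over $u$ gives $\mathsf L\le16t/\ell$. ∎

**Bound in expectation.** Take $A=\emptyset$ and $t=4\sup_{f\in\mathcal P}\mathbb E_f[\mathcal T]$, which we may assume finite. Markov's inequality and Lemma 6 give a plan with $\mathsf D_1/\Gamma+\ell\mathsf L\le32t$.

**Bound in high probability.** Suppose $\mathbb P_f(\mathcal T>t)\le\delta$ for all $f\in\mathcal P$. Put

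$$\kappa=\log(1/\delta),\qquad K=1+\lfloor\log_2N\rfloor,\qquad\theta=\frac\kappa{8\Gamma Kt}.$$

Call $k$ *dyadic* if $N-k+1$ is a power of two. There are $K$ dyadic indices. For each of them, let $b_k$ be the smallest height with $R_k(b_k)\le\theta$, or $\infty$ if there is none. If $b_k<\infty$, mark the edges whose energies make up the sum $R_k(b_k)$.

Let $A$ be the set of plateaus with a marked edge. Then $\sum_{j\in A}w_ja_j^2\le K\theta$. By (9) and the third bound in (8),

$$\mathbb P_A(\mathcal T>t)\le\frac{\kappa/8+\log2}\kappa\le\frac14 .$$

Let $\gamma$ be the plan given by Lemma 6 for this $A$. For dyadic $k$, at most $k-1$ edges of height at least $b_k$ survive the deletion. Since $R_k^A(\gamma_k)>0$, we must have $\gamma_k<b_k$. Hence $R_k(\gamma_k)>\theta$.

For general $k$, let $k^+$ be the first dyadic index with $k^+\ge k$, and put $\gamma_k'=\gamma_{k^+}$. By monotonicity of the reserves,

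$$R_k(\gamma_k')\ge\max\Big\{\frac{N-k+1}{16\Gamma t},\ \theta\Big\}.$$

So the plan $\gamma'$ has $\mathsf D_\kappa\le24\Gamma Kt$. Also $N-k^++1\ge\lceil(N-k+1)/2\rceil$, so its localization cost is at most twice that of $\gamma$. It therefore satisfies $\mathsf D_\kappa/(\Gamma K)+\ell\mathsf L\le56t$. This is impossible for the value of $t$ in the statement. ∎

### B.3 Proof of Theorem 3

In $\mathcal V(h)$ all reaches are at least $\eta$. The upper bound thus follows from points 3 and 4 of Theorem 1. We prove the two terms of the lower bound separately.

All environments below have $N-1$ unit jumps at the points $\frac12+\frac l{2N}$, for $1\le l\le N-1$. Their other change points lie in $(0,1/2)$.

Suppose these others include jumps of a common size $a\ge h^{-1/2}$ with total effective energy at least $1/(8h)$. Consider the plan $(1,\dots,1,a)$. For $k<N$, we have $R_k(1)\ge(N-k)/(2N)$. Deleting $N-1$ change points leaves either a unit jump or all the jumps of size $a$, so $R_N(a)\ge1/(8h)$. Hence

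$$\mathsf D_1\le8h,\qquad\mathsf L\le2h .\tag{11}$$

**The confidence term.** Add a single jump of size $h^{-1/2}$, either at $1/8$ or at $3/8$. By (11), both environments belong to $\mathcal V(h)$. No output is valid for both. Applying (7) at the stopping time gives

$$\mathbb E[\mathcal T]\ge2h\operatorname{kl}(1-\delta,\delta)\ge h\log(1/\delta).$$

**Layers.** Choose $n$ with $h\le2^n<2h$, and put

$$L=\Big\lfloor\frac{\log_2h}{10}\Big\rfloor,\qquad a_j=32^{-j},\qquad t=\frac{hL}{100}\log\frac1\eta .$$

Then $a_j^{-2}\le h$ for $j\le L$, and $t\le\eta^{-1/10}$.

For $j=1,\dots,L$, the *sites* of layer $j$ are the odd multiples of $2^{-n-j}$ in $(0,1/2)$. There are $M_j=2^{n+j-2}$ of them, and at most $h^2$ sites in all. Center a *box* of length $b=2^{-n-L-1}\ge h^{-2}$ at each site. The boxes are separated by gaps of at least $b$.

Cut each box into $Q=\lfloor\eta^{-1/4}\rfloor$ equal *slots*, each of length at least $\eta^{3/10}$. In each box, choose one slot independently and uniformly.

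Layer $j$ is a function with values in $[0,a_j]$. It is constant outside the chosen slots of its boxes. Across these slots it alternately rises and falls by $a_j$. On $[0,1/2]$, $f$ is the sum of the layers.

In the *reference environment*, each transition is a staircase of $\lceil\eta^{-1/2}\rceil$ equal steps. The steps lie at distances $6\eta,12\eta,\dots$ from the left end of the slot. The staircase fits in its slot, even after a shift by $3\eta$. Let $\mathbb P_0$ be the resulting law, including the choice of slots.

**The algorithm rarely stops in the reference environment.** Fix the slots, and shift all staircases by $3\eta$. This changes $f$ by at most $\sqrt\eta$ at each point. A valid output must contain a point within $\eta$ of a staircase step, so no output is valid both before and after the shift. By (7) and Pinsker's inequality,

$$\mathbb P_0(\mathcal T\le t)\le2\delta+\sqrt{t\eta}/2\le1/4 .\tag{12}$$

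**Hitting a chosen slot is expensive.** Consider a box $\beta$ of layer $j=j(\beta)$. Let $p_\beta$ be the $\mathbb P_0$-probability that its chosen slot is queried by time $t$. Let $T_\beta$ count the queries in the box by that time.

Replace $f$ on this box by its value at the left end of the box. The interaction is then independent of the chosen slot of $\beta$. So that slot is hit with probability at most $t/Q\le2\eta^{3/20}$.

If $p_\beta\ge h^{-3}\ge\eta^{3/40}$, then $p_\beta Q/(et)\ge\eta^{-1/20}$. In that case, (7) and (8) give

$$\frac{p_\beta}{20}\log\frac1\eta\le\frac{a_j^2}2\,\mathbb E_0[T_\beta].$$

The boxes are disjoint, so $\sum_\beta T_\beta\le t$. The boxes with $p_\beta<h^{-3}$ contribute at most $1$ to the next sum. Therefore

$$\sum_\beta p_\beta\,a_{j(\beta)}^{-2}\le1+\frac{10t}{\log(1/\eta)}\le\frac{hL}8 .$$

Hence some layer $j$ satisfies

$$\sum_{\beta:\,j(\beta)=j}p_\beta\le\frac{ha_j^2}8 .\tag{13}$$

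**Planting true jumps.** In this layer, independently choose a uniformly random set of $k=\lceil M_j/(ha_j^2)\rceil$ boxes. Since $1\le ha_j^2\le M_j$, we have $k\le M_j$ and $k/M_j\le2/(ha_j^2)$. In these boxes, replace the staircase by a single jump at the middle of the slot.

The transitions of layers $1,\dots,j$ in other boxes, and the unit jumps, are at distance at least $2^{-n-j}-b\ge1/(8M_j)$ from such a jump. The finer layers together oscillate by at most $a_j/31$. So each planted jump has reach at least $1/(8M_j)$, and their total effective energy is at least

$$\frac{ka_j^2}{8M_j}\ge\frac1{8h}.$$

Also $s_{\min}\ge\eta$. By (11), every such environment belongs to $\mathcal V(h)$.

Couple the planted run with the reference run, using the same noise and internal randomness. They coincide up to time $t$ unless the reference run queries the chosen slot of a modified box. The modified boxes are independent of the reference run. So, by (13), this has probability at most

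$$\frac k{M_j}\cdot\frac{ha_j^2}8\le\frac14 .$$

Together with (12), this shows that the planted run has $\mathcal T>t$ with probability at least $1/2$. Some environment in $\mathcal V(h)$ therefore satisfies

$$\mathbb E[\mathcal T]\ge\frac t2\ge c\,h\log h\,\log\frac1\eta.\qquad∎$$
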